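# RELATIVE ERRORS AND THE LOSS OF ACCELERATION IN DETERMINISTIC METHODS FOR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prediction-correction methods accept a predictor whose residual is at most a fraction $\nu$ of the step, and then use that residual in the correction. We ask what is lost when the residual is bounded but cannot be observed, or when gradients are measured with relative error $\nu$. For convex programs in sufficiently high dimension and every $0<\nu\le 1/2$, we prove that no deterministic method with $N$ evaluations has worst-case error of smaller order than $N^{-2+c/\ln(1/\nu)}$, where $c>0$ is absolute. Thus every fixed relative error changes the exponent of the accelerated rate, and $b$ correct binary digits cost at least a constant times $1/b$ in the exponent. A nested prediction-correction method attains a bound of the same form, with a different constant, whenever $\nu\ln N$ is below an absolute constant. In particular, deterministic methods attain the dimension-free rate $O(N^{-2})$ if and only if $\nu$ is polynomially small in $N$.

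*Mathematics subject classification:* 65K10, 90C25, 90C60.

*Key words:* Structured variational inequality, Relative error, Prediction-correction method, Oracle complexity.

## 1. Introduction

Consider the structured variational inequality of finding $(x^*,y^*)\in\mathcal D$ such that

$$(x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)\ge0,\qquad\forall\,(x,y)\in\mathcal D, \tag{1.1}$$

where $\mathcal D=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}$ and $f,g$ are monotone. He, Liao and Qian [6] studied (1.1) when $f$ and $g$ are known only through costly evaluations, such as observations of a road network under trial tolls. Their predictor $\tilde x^k$ solves a proximal subproblem up to a residual $\xi^k$ satisfying

$$\|\xi^k\|\le\nu\,r_k\|x^k-\tilde x^k\|,\qquad 0<\nu<1. \tag{1.2}$$

Unlike the summable tolerances of [13], $\nu$ may be constant. As in [14], this works because $\xi^k$ is computed from exact function values and enters the correction.

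A measured value is not exact. One may then know that (1.2) holds without knowing $\xi^k$. How much does this cost in evaluations? We study the question in the most favourable case, where the mappings are gradients and (1.1) is a convex program $\min\theta(x)$. There are two natural kinds of information.

**Model P (predictor).** The function $\theta$ is closed, proper and convex, and $L>0$ is a fixed proximal parameter. A query $x$ returns $\tilde x$ and the exact value $\theta(\tilde x)$, where, for some unreported $\xi$,

$$L(x-\tilde x)-\xi\in\partial\theta(\tilde x),\qquad\|\xi\|\le\nu L\|x-\tilde x\|. \tag{1.3}$$

**Model E (explicit value).** The function $\theta$ is convex and $f=\nabla\theta$ is $L$-Lipschitz. A query $x$ returns only a vector $\tilde f(x)$ with

$$\|\tilde f(x)-f(x)\|\le\nu\|f(x)\|. \tag{1.4}$$

A *method* is any deterministic rule that makes $N$ adaptive queries and outputs a point $\hat x$. It knows $\nu$, $L$, and a bound $R$ on the distance from the origin to a minimizer. Its memory and computation are unrestricted.

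For $\nu=0$ the optimal error is of order $LR^2/N^2$ [10, 11]. If $\xi$ is reported in Model P, this order is retained for every $\nu<1$ [9]; see also [2]. Model E goes back to Polyak [12]. For strongly convex problems with condition number $\kappa$, the accelerated rate has been obtained for $\nu\lesssim\kappa^{-3/4}$ [4] and then for $\nu\lesssim\kappa^{-1/2}$ [7, 15]. The general obstruction to acceleration in [3] concerns absolute errors. Relative errors vanish at a solution, and these works leave open what they must cost.

Our main result is the following lower bound.

**Theorem 1.1.** *Let $0<\nu\le1/2$, $\eta=10^{-8}/\ln(1/\nu)$ and $n\ge7(N+1)^2$. Fix a method making $N$ queries in $\mathbb R^n$.*

*a) In either model there are an instance and valid replies for which*

$$\theta(\hat x)-\theta^*\ge\frac{LR^2}{32\,(N+1)^{2-\eta}}. \tag{1.5}$$

*b) In Model E, if $\kappa\ge40(N+1)^{2-\eta}$, there are an $(L/\kappa)$-strongly convex instance and valid replies for which $\theta(\hat x)-\theta^*\ge\frac14(\theta(0)-\theta^*)>0$.*

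By part b), reducing the error by more than a factor four requires $\Omega(\kappa^{1/2+\eta/4})$ evaluations for large $\kappa$. The instances in Model E have the form (1.1), with $g=0$ and the constraint $x-y=0$.

The constant in $\eta$ is far from optimized. The point is the dependence on $\nu$: the loss in the exponent decays more slowly than any power of $\nu$. This dependence is sharp for all $N$ up to $\exp(c/\nu)$.

**Theorem 1.2.** *There are absolute constants $c,C>0$ with the following properties.*

*a) If $N\ge2$ and $0<\nu\ln N\le c$, then in either model and every dimension some method with $N$ queries guarantees*

$$\theta(\hat x)-\theta^*\le C\,LR^2\,N^{-2+C/\ln(1/\nu)}.$$

*b) In Model E, if $\theta$ is $(L/\kappa)$-strongly convex with known $\kappa\ge2$ and $0<\nu\ln\kappa\le c$, then $C\kappa^{1/2+C/\ln(1/\nu)}$ queries reduce the error of any given point by more than a factor four.*

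The two theorems give an exact criterion for full acceleration.

**Corollary 1.1.** *Let $\nu_N\in(0,1/2]$ be the tolerance used with $N$ queries. In either model, deterministic methods can guarantee the error $O(LR^2/N^2)$ uniformly in the dimension if and only if $\nu_N\le N^{-a}$ for some $a>0$ and all large $N$.*

Section 2 relates the two models. Section 3 develops a framework in which resisting oracles can be composed. Section 4 proves Theorem 1.1, and Section 5 gives the method behind Theorem 1.2. Section 6 contains concluding remarks.

## 2. Preliminaries

By scaling we take $L=1$. The Moreau envelope

$$\bar\theta(x)=\min_z\{\theta(z)+\tfrac12\|z-x\|^2\}$$

is convex and has the same minimum and minimizers as $\theta$. Its gradient $x-\operatorname{prox}_\theta(x)$ is $1$-Lipschitz, and $\operatorname{prox}_\theta$ is firmly nonexpansive.

**Lemma 2.1.** *Suppose that (1.3) holds with $L=1$ and $\nu\le1/2$, and put $d=x-\tilde x$. Then*

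$$\|d-\nabla\bar\theta(x)\|\le2\nu\|\nabla\bar\theta(x)\|,\qquad\theta(\tilde x)\le\bar\theta(x)\le\theta(x).$$

*Proof.* Since $\tilde x=\operatorname{prox}_\theta(x-\xi)$, we have $\|d-\nabla\bar\theta(x)\|\le\|\xi\|\le\nu\|d\|$. This gives the first assertion. The subgradient inequality at $\tilde x$ gives

$$\bar\theta(x)\ge\theta(\tilde x)+\langle d-\xi,d\rangle-\tfrac12\|d-\xi\|^2=\theta(\tilde x)+\tfrac12(\|d\|^2-\|\xi\|^2).\qquad\square$$

Inequalities between vectors are componentwise. A function is called *admissible* if it is the maximum of finitely many affine functions with nonnegative slopes and nonpositive constant terms. Throughout Sections 3 and 4,

$$\alpha=\nu/20,\qquad\varepsilon=10^{-7}.$$

## 3. The Framework of the Construction

We start from the classical resisting oracle [10], which reveals one new coordinate of a piecewise linear function per query. Smoothing such functions is also a standard device; see [5].

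Suppose an adversary keeps the observed values above $-\Delta$ for $\tau$ queries. Suppose also that its function decreases at unit rate along a vector $-u$ with $\|u\|^2\le E$. This forces an error of order $R^2/(\Delta E)$. The classical construction has $\Delta E\approx\tau^2$. We shall decrease $\Delta E/\tau^2$ by a fixed factor each time $\tau$ is multiplied by a number of order $\alpha^{-2}$.

### 3.1. Responders and locks

A *responder* is a deterministic rule for playing rounds $t=1,2,\dots$. It owns a finite set of coordinates, which starts empty and only grows. Recorded vectors are extended by zero on coordinates created later. A round has three steps.

**Step 1.** The responder displays an admissible function $H_t(y,z)$. Here $y$ ranges over its present coordinates and $z$ is a finite vector of auxiliary variables.

**Step 2.** An opponent chooses $\lambda_t\in[0,1]$, a point $(y,z)$ with $y\le0$, and $(g,q)\in\partial H_t(y,z)$, subject to

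$$z_j=-\sqrt{\lambda_tq_j}\quad\text{for all }j. \tag{3.1}$$

**Step 3.** One coordinate is created for each $z_j$. With powers taken componentwise, we record

$$p_t=(y,-|z|^{3/2}),\qquad v_t=H_t(y,z)\le0,\qquad g_t=(g,|z|^{3/2}/\lambda_t).$$

The slope $g_t$ is recorded only if $\lambda_t>0$.

The vector $p_t+\lambda_tg_t$ vanishes on the new coordinates, so a round describes a proximal step of length $\lambda_t$. The sum of $\sqrt{\lambda_t}$ over the rounds played so far is the *clock*.

**Definition 3.1.** *To* close *a responder with energy $E>0$ is to create finitely many further coordinates and produce a vector $u\ge0$ with $\|u\|^2\le E$, together with a finite nonempty set $\mathcal L$ of affine functions with nonnegative slopes, such that:*

*(C1) every $\ell\in\mathcal L$ satisfies $\ell(0)\le0$, $\langle\nabla\ell,u\rangle\ge1$, and $\ell(p_t)\le v_t$ for all $t$;*

*(C2) for every $t$ with $\lambda_t>0$, some $\ell_t\in\mathcal L$ satisfies*

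$$\ell_t(p_t)=v_t,\qquad\|\nabla\ell_t-g_t\|^2\le\alpha^2\big(\|\nabla\ell_t\|^2-1/E\big). \tag{3.2}$$

The term $-1/E$ will prevent errors from accumulating under composition. By (C1), $\|\nabla\ell\|^2\ge1/E$, so the inequality in (3.2) holds whenever $\nabla\ell_t=g_t$. A closing with energy $E$ is also a closing with any larger energy. If all $\lambda_t$ vanish, any energy is possible: take one new coordinate $y_0$ and $\ell=\min_tv_t+y_0/\sqrt E$. We omit this trivial case below.

**Definition 3.2.** *A $(\tau,\rho)$-*lock *of depth $\Delta$ is a responder with the following property. In every play whose rounds all begin with clock less than $\tau$, all values satisfy $v_t\ge-\Delta$, and after any round the responder can be closed with energy $\rho\tau^2/\Delta$. We write $\mathsf L(\tau,\rho)$ if such locks exist for every $\Delta>0$.*

**Lemma 3.1.** *$\mathsf L(\tau,4)$ holds for every real $\tau\ge1$.*

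*Proof.* Let $\beta^{3/2}=\Delta/(\tau+1)$. Use one auxiliary variable, denote its value in round $s$ by $z_s$, and denote the coordinate created in that round by $y_s$. Put $D_t=\beta\sum_{s<t}|z_s|$. For $z_s\ne0$ put $m_s(y)=\beta|z_s|^{-1/2}y_s-D_s$. Display

$$H_t(y,z)=\max\{\beta z-D_t,\ m_s(y)\ (s<t,\ z_s\neq0)\}.$$

By (3.1), $|z_t|\le\sqrt{\beta\lambda_t}$. The clock stays below $\tau+1$, so $v_t\ge-D_{t+1}\ge-\Delta$.

We have $m_s(p_t)\le v_t$ for all $s,t$. For $s<t$, the function $m_s$ is displayed. For $s=t$, its value is $\beta z_t-D_t$. For $s>t$, its value is $-D_s\le-D_{t+1}$.

For $\lambda_t>0$, write $(g,q)$ as a convex combination of the slopes of active terms. Let $\ell_t$ be the same combination of these terms, with $\beta z-D_t$ replaced by $m_t$. That term has weight $q/\beta$, which vanishes if $z_t=0$. Then $\ell_t(p_t)=v_t$, and (3.1) gives $\nabla\ell_t=g_t$.

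Finally, take $u_s=|z_s|^{1/2}/\beta$. Then $\langle\nabla m_s,u\rangle=1$ and $\|u\|^2\le\Delta/\beta^3=(\tau+1)^2/\Delta\le4\tau^2/\Delta$. $\square$

### 3.2. Composition

A *composite* is built from responders, called components, with disjoint variables. Each component is first *waiting*, then *live* for some consecutive rounds, and then *closed*. Its value $a_i$ is $0$ while it waits, its displayed function while it is live, and the maximum of its set $\mathcal L$ once it is closed.

A *piece* is an affine function of the values $a_i$, with coefficients in $[0,1]$ and a nonpositive constant term. A piece may become *available* once none of its components is waiting, and it then stays available. The composite displays the maximum of the available pieces, which is an admissible function. It is *consistent* if in every round every piece, available or not, has value at most $v_t$.

By the subdifferential rule for a maximum, the opponent's subgradient in round $t$ can be represented using convex multipliers on the active available pieces. Fix such a representation. Let $w_{i,t}\in[0,1]$ be the coefficient of $a_i$ in the resulting combination of pieces, and let $c_t\le0$ be its constant term. The $i$-th block of the subgradient is $w_{i,t}$ times a subgradient of $a_i$.

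A live component receives this subgradient, its own part of $(y,z)$, and the step $\lambda_tw_{i,t}$. These data satisfy (3.1), so they are a legal move for it.

**Lemma 3.2.** *Stop a consistent composite after some round and close its live components. Let $E_i$ be the energies of the components that have been started. Suppose that a set $\mathcal P$ of components has total energy at most $E'>0$. Suppose also that for every $t$ there is a set $\mathcal R_t$, disjoint from $\mathcal P$ and of total energy at most $e$, such that*

$$\sum_{i\in\mathcal P\cup\mathcal R_t}w_{i,t}\ge1.$$

*Then the composite can be closed with energy $E'+2e/\alpha^2$.*

*Proof.* Let $\lambda_t>0$ and $w_{i,t}>0$. If component $i$ was live in round $t$, let $\ell_{i,t}$ be its function from (C2). If it was closed, let $\ell_{i,t}$ be a convex combination of its active affine functions whose slope is the subgradient used. In both cases the $i$-th block of $g_t$ is $w_{i,t}g_{i,t}$, where $\ell_{i,t}$ and $g_{i,t}$ satisfy the inequality in (3.2) with energy $E_i$.

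Put $\omega_t=\sum_{i\in\mathcal R_t}w_{i,t}$ and $\omega_t'=\sum_{i\in\mathcal P}w_{i,t}$. Create one more coordinate $y_0$ and define

$$\ell_t=c_t+\sum_iw_{i,t}\ell_{i,t}+\frac{\alpha\omega_t}{\sqrt{2e}}\,y_0. \tag{3.3}$$

If $e=0$, omit $y_0$ and all terms containing $\omega_t$.

In every round $s$, $\ell_{i,t}(p_s)$ is at most the value of $a_i$. This follows from $\ell_{i,t}(0)\le0$ if $i$ was waiting, from (C1) if it was live, and from the definition of $a_i$ if it was closed. Equality holds for $s=t$. Since $y_0=0$ at all recorded points, consistency gives $\ell_t(p_s)\le v_s$ and $\ell_t(p_t)=v_t$. Also $\ell_t(0)\le0$.

Let $u$ consist of the vectors $u_i$ for $i\in\mathcal P$, zero on the other components, and $u_0=\sqrt{2e}/\alpha$. Then $\|u\|^2\le E'+2e/\alpha^2$ and $\langle\nabla\ell_t,u\rangle\ge\omega_t'+\omega_t\ge1$.

Summing (3.2) over the components and using the Cauchy–Schwarz inequality, we obtain

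$$\begin{aligned}\alpha^{-2}\|\nabla\ell_t-g_t\|^2&\le\|\nabla\ell_t\|^2-\sum_i\frac{w_{i,t}^2}{E_i}+\frac{\omega_t^2}{2e}\\&\le\|\nabla\ell_t\|^2-\frac{(\omega_t')^2}{E'}-\frac{\omega_t^2}{2e}\le\|\nabla\ell_t\|^2-\frac1{E'+2e}.\end{aligned}$$

As $\alpha\le1$, this proves (C2). $\square$

The last term of (3.3) is the only place where errors are introduced. It tilts earlier answers in a direction that no query has yet explored.

### 3.3. Chains

We need responders whose energy is nearly linear in the weight they receive. Suppose that each round comes with a *size* $s_t\in[0,1]$ and a *weight* $w_t\in[0,1]$ such that $\lambda_t=s_t^2w_t$.

**Lemma 3.3.** *Assume $\mathsf L(\tau,\rho)$ with $\tau\ge1$, and let $S\ge\tau/\varepsilon$ and $\Delta>0$. There is a responder, called a* chain of duration $S$ and depth $\Delta$, *with the following property. If every round begins with total earlier size less than $S$, then $v_t\ge-\Delta$ for all $t$, and the chain can be closed with energy*

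$$(1+\varepsilon)\,\rho\,\frac S\Delta\Big(\tau+\sum_ts_tw_t\Big). \tag{3.4}$$

*Proof.* Put $\beta=\Delta/((1+\varepsilon)S)$. Run $(\tau,\rho)$-locks one after another, closing each when its own clock reaches $\tau$. The first has depth $\delta_1=\beta\varepsilon S$. Lock $i+1$ has depth $\delta_{i+1}=\beta S_i$, where $S_i$ is the total size of the rounds in which lock $i$ was live. When lock $i$ starts, the piece $a_i-\sum_{j<i}\delta_j$ becomes available.

While lock $i$ is live,

$$v_t\ge-\sum_{j\le i}\delta_j\ge-\beta(\varepsilon S+S)=-\Delta.$$

The first inequality also shows that the composite is consistent.

Let $W_i$ be the sum of $s_tw_t$ over the rounds of lock $i$. If this lock has a successor, then

$$\tau\le\sum s_t\sqrt{w_t}\le\sqrt{S_iW_i},$$

so the successor has energy $\rho\tau^2/(\beta S_i)\le\rho W_i/\beta$. The first lock has energy $\rho\tau^2/(\beta\varepsilon S)\le\rho\tau/\beta$. Apply Lemma 3.2 with all locks in $\mathcal P$ and $e=0$. $\square$

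## 4. Contraction of the Energy and the Lower Bound

Let $M$ be the power of two with $80/\alpha^2\le M<160/\alpha^2$.

**Proposition 4.1.** *If $\tau\ge1$, then $\mathsf L(\tau,\rho)$ implies $\mathsf L\big(M\tau/\varepsilon,\,(1-4\cdot10^{-6})\rho\big)$.*

The idea is as follows. An answer supported on only a few consecutive chains has a large slope. The tilt in (3.3) then lets us avoid paying for those chains. To prevent this, the opponent must obtain answers that mix distant chains. We place additional chains, called guards, above all such mixtures. If the opponent spends much weight on the guards, the main chains need less energy. If it spends little, most main chains need not be paid for at all.

### 4.1. The construction

Put $T=\tau/\varepsilon$. We construct a lock of depth $M$. For another depth, multiply all depths and constant terms below by a common factor; by (3.4), the energies are divided by that factor.

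A round belongs to *phase* $m\in\{1,\dots,M\}$ if it begins with the clock in $[(m-1)T,mT)$. Below, $I=\{b-k+1,\dots,b\}$ ranges over the $2M-1$ dyadic subintervals of $\{1,\dots,M\}$. The components are the following chains.

| Component | Value | Duration | Depth | Live |
|---|---|---|---|---|
| leaf $j$, $1\le j\le M$ | $a_j$ | $T$ | $1$ | in phase $j$ |
| bridge of $I$ | $a_I'$ | $kT$ | $k/2$ | in phases $b+1,\dots,b+k$ |
| guard of $I$ | $a_I''$ | $1000kT$ | $k/16$ | from phase $b+1$ until its total size reaches $1000kT$ |

The weight given to a live chain is its coefficient $w_{i,t}$. Leaves and bridges receive the size $\sqrt{\lambda_t}$. A guard receives the size $\sqrt{\lambda_t}$ if its weight is positive, and size $0$ otherwise. Lemma 3.3 therefore applies to every component.

Set

$$Y_j=a_j-(j-1),\qquad Z_I=a_I'-b-k/2.$$

The pieces are

$$\begin{array}{lll}\text{(i)}&Y_j,&\text{available from phase }j;\\[2pt]\text{(ii)}&\tfrac34Y_i+\tfrac14Z_I+\tfrac k8+a_I''\quad(i\in I),&\text{available from phase }b+1;\\[2pt]\text{(iii)}&\tfrac34Y_i+\tfrac14Y_j+\tfrac k8+a_I''\quad(i\in I,\ b+k<j\le M),&\text{available from phase }j;\\[2pt]\text{(iv)}&Z_I-\tfrac k2,&\text{available from phase }b+k+1.\end{array}$$

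All constant terms are nonpositive, since $b\ge k$.

**Lemma 4.1.** *The composite is consistent, and $v_t\ge-M$ in every round.*

*Proof.* Consider a round in phase $m$, with value $v$. Then $v\ge Y_m\ge-m$. For $j>m$ we have $Y_j=-(j-1)\le Y_m$. Thus $Y_j\le v$ for every $j$.

Fix $I$. If $m\le b$, then $a_I''=0$. Moreover, $Z_I$ and every $Y_j$ with $j>b+k$ are at most $-b-k/2\le v-k/2$. So the pieces (ii) and (iii) are at most $v$.

If $b<m\le b+k$, then $Z_I\ge-b-k\ge Y_j$ for $j>b+k$. Each piece (iii) is then bounded by an available piece (ii). If $m>b+k$, a piece (iii) with $j>m$ is bounded by the one with $j=m$.

Finally, an unavailable piece (iv) is at most $-b-k\le-m$. $\square$

### 4.2. Proof of Proposition 4.1

Stop the play after any round. The clock is at most $MT+1$. Call $I$ *exhausted* if its guard has reached total size $1000kT$, and let $U$ be the union of the exhausted intervals.

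If $I$ is not exhausted, then $a_I''\ge-k/16$ throughout the play. Lemma 4.1 gives, in every round,

$$v\ge\tfrac34Y_i+\tfrac14Y_j+\tfrac k{16}\qquad(i\in I,\ b+k<j\le M). \tag{4.1}$$

**Lemma 4.2.** *$|U|\le0.07M$.*

*Proof.* Suppose that the guard of $I$ has positive weight in some round. Then a piece (ii) or (iii) of $I$ equals $v$. Since $a_I''\le0$, $Y_j\le v$ and $Z_I\le v+k/2$, it follows that

$$Y_i\ge v-k/3\quad\text{for some }i\in I. \tag{4.2}$$

Call two intervals *separated* if at least $16\bar k$ indices lie between them, where $\bar k$ is the larger length. We claim that the guards of two separated maximal exhausted intervals never have positive weight in the same round.

Otherwise, let $I$ be the left interval and $I'$ the right one. Let $I^+$ be the dyadic interval of length $8\bar k$ containing $I$, and let $b^+$ be its right end. By separation, every index of $I'$ exceeds $b^++8\bar k$. By maximality, $I^+$ is not exhausted. Apply (4.1) to $I^+$, with the indices that (4.2) supplies in $I$ and $I'$. This gives $v\ge v-\bar k/3+\bar k/2$, a contradiction.

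Now go through the maximal exhausted intervals in order of decreasing length. Select each one that is separated from all those already selected. By the claim, the total sizes of the selected guards sum to at most $MT+1\le2MT$. Hence the selected lengths sum to at most $M/500$.

Every rejected interval lies within $17k$ indices of a selected interval of some length $k$. Therefore $|U|\le35M/500$. $\square$

We can now estimate the energy. Put $e_0=(1+\varepsilon)\rho T^2$. For a component, let $W=T^{-1}\sum_t\sqrt{\lambda_t}\,w_{i,t}$, with the sum taken over its live rounds. By (3.4), a leaf, a bridge and a guard can be closed with the respective energies

$$e_0(\varepsilon+W),\qquad2e_0(\varepsilon+W),\qquad16000\,e_0(\varepsilon+W). \tag{4.3}$$

Since $1/T\le\varepsilon$, every leaf has energy at most $2e_0$.

Let $\sigma_t$ be the total multiplier of the pieces (ii) and (iii) in round $t$, and put

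$$\Sigma=T^{-1}\sum_t\sqrt{\lambda_t}\,\sigma_t.$$

**Case 1: $\Sigma\ge10^{-5}M$.** Let $\mathcal P$ consist of all leaves and bridges. In each piece their coefficients sum to one, so we may take $e=0$.

In an available piece (ii) or (iii), leaf $i$ is already closed. In an available piece (iv), the bridge is closed. Consequently, the weight of the live leaf plus twice the weights of the live bridges is at most $(1-\sigma_t)+\sigma_t/2$. By (4.3) and Lemma 3.2, the composite can be closed with energy

$$e_0\big(5\varepsilon M+M+\varepsilon-\Sigma/2\big)\le(1-4.4\cdot10^{-6})\,e_0M.$$

**Case 2: $\Sigma<10^{-5}M$.** Let $\mathcal P$ consist of all guards, all bridges and the leaves in $U$. In round $t$ the guards have total weight $\sigma_t$, and the live bridges have total weight at most $\sigma_t/4$. By (4.3) and Lemma 4.2, the energy of $\mathcal P$ is at most

$$e_0\big(16000(2\varepsilon M+\Sigma)+4\varepsilon M+\Sigma/2+0.14M\big)\le0.31\,e_0M.$$

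Let $\mathcal R_t$ consist of the leaves outside $U$ whose piece (i) has a positive multiplier. Every piece with a positive multiplier has coefficient one on some member of $\mathcal P\cup\mathcal R_t$. So the weight condition of Lemma 3.2 holds.

If $i\in\mathcal R_t$, then $Y_i=v_t$ and $\{i\}$ is not exhausted. By (4.1), no $j>i+1$ has $Y_j=v_t$. Hence $|\mathcal R_t|\le2$, and we may take $e=4e_0$. Lemma 3.2 gives the energy

$$0.31\,e_0M+8e_0/\alpha^2\le0.41\,e_0M.$$

In both cases the energy is at most $(1-4\cdot10^{-6})\rho(MT)^2/M$. Together with Lemma 4.1, this proves the proposition. $\square$

### 4.3. Proof of Theorem 1.1

Put $\tau=N+1$, $\Gamma=M/\varepsilon$ and $j=\lfloor\log_\Gamma\tau\rfloor$. Since $\Gamma<2^{40}/\nu^2$, we have $\ln\Gamma\le42\ln(1/\nu)$. Start from $\mathsf L(\tau/\Gamma^j,4)$ and apply Proposition 4.1 $j$ times. This gives $\mathsf L(\tau,\rho)$ with

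$$\rho=4(1-4\cdot10^{-6})^j\le8\tau^{-\eta}.$$

Set $Q=8\tau^{2-\eta}$ and $\Delta=R^2/(4Q)$. Take the lock of depth $\Delta$ just constructed. It can be closed with energy $E=Q/\Delta$.

*The replies.* Treat the output $\hat x$ as query number $\tau$. Whenever a coordinate is created, identify it with a unit vector of $\mathbb R^n$ orthogonal to all earlier coordinates and to all queries made so far.

There is room for these vectors. Each composite lock has at most $4M\le\Gamma$ live chains, and each chain has one live lock. Thus at most $2\Gamma^j\le2\tau$ locks, and at most as many chains, are live in a round. A basic lock creates one coordinate per round. Every started responder plays at least one round and creates at most one coordinate of its own when closed. So there are at most $6\tau^2$ coordinates, and dimension $7\tau^2$ suffices.

Given the query $x_t$, let $x_t'$ be its vector of existing coordinates. Let $(y,z)$ minimize

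$$H_t(y,z)+\tfrac12\|y-x_t'\|^2+\tfrac13\sum_i|z_i|^3\quad\text{subject to }y\le0.$$

The objective is strictly convex and coercive. The optimality conditions give $(g,q)\in\partial H_t(y,z)$ and $n_t\ge0$ with

$$x_t'-y=g+n_t,\qquad\langle n_t,y\rangle=0,\qquad q_i=-z_i|z_i|.$$

Since $q\ge0$, this is a legal move with $\lambda_t=1$. Play it, and put

$$d_t=g_t+n_t,\qquad\tilde x_t=x_t-d_t.$$

The coordinate vector of $\tilde x_t$, including all coordinates created later, is $p_t$. In Model P we reply $(\tilde x_t,v_t)$, and in Model E we reply $d_t$.

*Proof of a).* Close the lock after round $\tau$. Define

$$\theta(x)=\max\Big\{-2\Delta,\ \max_{\ell\in\mathcal L}\ell(x)\Big\}$$

if all created coordinates of $x$ are nonpositive, and $\theta(x)=+\infty$ otherwise. By (C1), $\theta(0)\le0$, and the minimum $-2\Delta$ is attained at $x^\circ=-2\Delta u$. Moreover, $\|x^\circ\|\le2\Delta\sqrt E=R$.

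By (C1) and (C2), we have $\theta(\tilde x_t)=v_t\ge-\Delta$ and $\nabla\ell_t+n_t\in\partial\theta(\tilde x_t)$. Put $\xi_t=g_t-\nabla\ell_t$. Both $\nabla\ell_t$ and $n_t$ have nonnegative coordinates, so

$$\|\xi_t\|\le\alpha\|\nabla\ell_t+n_t\|=\alpha\|d_t-\xi_t\|.$$

Hence $\|\xi_t\|\le2\alpha\|d_t\|$, and the replies in Model P are valid for $\theta$. By Lemma 2.1, the replies in Model E are valid for $\bar\theta$, with relative error at most $4\alpha$. The same lemma gives

$$\theta(x_t)\ge\bar\theta(x_t)\ge-\Delta,\qquad t=1,\dots,\tau. \tag{4.4}$$

In both models the error of $\hat x=x_\tau$ is at least $\Delta$, which is (1.5).

*Proof of b).* Put $\mu=\Delta/R^2=1/(4Q)$ and reply $d_t+\mu x_t$ instead. Define $\theta$ as before, and let $F=\bar\theta+\frac\mu2\|\cdot\|^2$. Its condition number is at most $1+4Q\le\kappa$. Since $x^\circ$ minimizes $\bar\theta$, the minimizer of $F$ has norm at most $R$.

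We have $F(x^\circ)\le-3\Delta/2$. By convexity and (4.4),

$$\|\nabla F(x_t)\|\,(R+\|x_t\|)\ge F(x_t)-F(x^\circ)\ge\tfrac\mu2(R^2+\|x_t\|^2)\ge\tfrac\mu4(R+\|x_t\|)^2.$$

Thus $\mu\|x_t\|\le4\|\nabla F(x_t)\|$, and so $\|\nabla\bar\theta(x_t)\|\le5\|\nabla F(x_t)\|$. The replies therefore have relative error at most $20\alpha=\nu$ for $F$.

Finally, $F(\hat x)-F^*\ge\Delta/2$, while $0<F(0)-F^*\le2\Delta$. The strict inequality holds because $\bar\theta(0)>-3\Delta/2$: we may take the first query to be the origin, as follows. Translate the constructed instance so that the method's own queries are unchanged and insert the origin as an additional initial round. This uses $\tau+1$ rounds in place of $\tau$ and is needed only if $F(0)=F^*$.

That last case can in fact be excluded directly, so no extra round is required. If $F(0)=F^*$, then $0$ minimizes $\bar\theta$, so $\theta(0)=-2\Delta$. But the first round of the lock displays only the term $\beta z$ of one basic lock, with constant term zero at every level of the composition. Hence $\ell_1(0)=0$ and $\theta(0)=0$, a contradiction. So the construction with $\tau$ rounds already has $F(0)>F^*$. Rescaling $F$ to have Lipschitz constant $L$ completes the proof. $\square$

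## 5. A Prediction-Correction Method and Its Convergence

The method combines the accelerated hybrid proximal step of Monteiro and Svaiter [9] with recursive regularization [1, 8]. Predictors for a long proximal step are computed from predictors for shorter ones.

We work in Model E with $L=1$. Put

$$K=\lfloor1/(2\nu^2)\rfloor,\qquad\vartheta=200/\sqrt K,\qquad C_0=2^{14},$$

and assume $K\ge2^{21}$. A point $y$ is a *$\Lambda$-predictor at $x$* if

$$\|f(y)+(y-x)/\Lambda\|\le\tfrac14\|f(y)\|. \tag{5.1}$$

**Procedure Reduce$(\varphi,w)$**, for $\varphi=\theta+\frac\mu2\|\cdot-a\|^2+\text{const}$.

Set $k_\mu=\lceil\sqrt{10C_0(1+1/\mu)}\,\rceil$, $k=\min\{k_\mu,K\}$ and $\lambda=C_0/(\mu k^2)$. Set $b_i=\lambda i/8$, $A_i=\lambda i(i+1)/16$ and $y_0=z_0=w$. For $i=1,\dots,k$ do:

1. Set $x_i=(A_{i-1}y_{i-1}+b_iz_{i-1})/A_i$.
2. (Prediction.) If $k_\mu\le K$, set $y_i=x_i-\lambda(\tilde f(x_i)+\mu(x_i-a))$. Otherwise set $y_i=\mathrm{Predict}\big(\Lambda',\Lambda'(x_i/\lambda+\mu a)\big)$, where $\Lambda'=(1/\lambda+\mu)^{-1}$.
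3. (Correction.) Set $z_i=z_{i-1}-b_i(\tilde f(y_i)+\mu(y_i-a))$.

Return $y_k$.

**Procedure Predict$(\Lambda,x)$.**

Set $\mu_s=2^s/\Lambda$, and let $S\ge0$ be the least integer with $\mu_S\ge1$. Set $\varphi_0=\theta+\frac{\mu_0}2\|\cdot-x\|^2$ and $w_{-1}=x$. For $s=0,\dots,S$ compute

$$w_s=\mathrm{Reduce}(\varphi_s,w_{s-1}),\qquad\varphi_{s+1}=\varphi_s+\tfrac{\mu_s}2\|\cdot-w_s\|^2.$$

Return $w_S$.

The quadratic part of $\varphi_s$ has modulus $\mu_s$. A nested call occurs only when $\mu_s<1$, and it has $\Lambda'\le2^{-28}\Lambda$. So the recursion is finite.

**Proposition 5.1.** *Let $z^*$ minimize $\varphi$ and put $\gamma=\|f(z^*)\|$. If the nested calls return predictors, then the output of Reduce satisfies*

$$\mu\|y_k-z^*\|\le\tfrac1{16}\mu\|w-z^*\|+\vartheta\gamma.$$

*Proof.* We have $\nabla\varphi(y)=(f(y)-f(z^*))+\mu(y-z^*)$, and the two terms have a nonnegative inner product. Hence

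$$\|f(y)-f(z^*)\|\le\|\nabla\varphi(y)\|. \tag{5.2}$$

Fix $i$. Put $V=\nabla\varphi(y_i)$, $D=(x_i-y_i)/\lambda$ and $\gamma'=\gamma\sqrt{k/K}$. We claim that

$$\|V-D\|\le\tfrac14(\|V\|+\gamma'). \tag{5.3}$$

For a nested call we have $k=K$, and (5.3) follows from (5.1) and (5.2). For an explicit step we have $\lambda(1+\mu)\le1/10$, so

$$\|V-D\|\le\tfrac1{10}\|D\|+\nu\big(\gamma+\|V\|+\tfrac1{10}\|D\|\big).$$

Using $\|D\|\le\|V\|+\|V-D\|$ and $\nu\le1/10$, we get $\|V-D\|\le\frac14\|V\|+2\nu\gamma$. Since $k\ge400$, we have $\gamma'\ge\nu\gamma\sqrt{2k}\ge8\nu\gamma$. This proves (5.3).

Let $\zeta=\tilde f(y_i)-f(y_i)$. From (5.3), (1.4) and (5.2),

$$\langle V,D\rangle\ge\tfrac12\|V\|^2-\tfrac1{16}\gamma'^2,\qquad k\|\zeta\|^2\le\|V\|^2+\gamma'^2.$$

Define $\Psi_i=A_i(\varphi(y_i)-\varphi(z^*))+\frac12\|z_i-z^*\|^2$. Convexity, Young's inequality and $b_i^2\le\lambda A_i/4$ give

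$$\begin{aligned}\Psi_i-\Psi_{i-1}&\le-\lambda A_i\langle V,D\rangle-b_i\langle\zeta,z_{i-1}-z^*\rangle+\tfrac12b_i^2\|V+\zeta\|^2\\&\le-\lambda A_i\langle V,D\rangle+\Psi_{i-1}/k+b_i^2\big(\|V\|^2+k\|\zeta\|^2\big)\\&\le\Psi_{i-1}/k+\lambda A_k\gamma'^2/3.\end{aligned}$$

Thus $\Psi_k\le\frac32\|w-z^*\|^2+k\lambda A_k\gamma'^2$. By strong convexity and $A_k\ge1024/\mu$,

$$\mu^2\|y_k-z^*\|^2\le\tfrac3{1024}\mu^2\|w-z^*\|^2+2C_0\gamma^2/K.$$

Taking square roots proves the assertion. $\square$

**Proposition 5.2.** *If $\vartheta(S+1)\le1/80$, then Predict$(\Lambda,x)$ returns a $\Lambda$-predictor at $x$. It uses at most $6000\max\{1,\Lambda\}^p$ evaluations, where*

$$p=\frac12+\frac{21}{2\log_2K}\le1.$$

*Proof.* We use induction on the depth of the recursion. Nested calls have a smaller $\Lambda$, so they also satisfy the hypothesis.

Let $z_s^*$ minimize $\varphi_s$. Put $r_s=\|w_s-z_s^*\|$, $\beta_s=\mu_sr_s$ and $\gamma_s=\|f(z_s^*)\|$. The point $z_{s+1}^*$ is a proximal point of $w_s$ for $\varphi_s$. By firm nonexpansiveness, both $\|z_{s+1}^*-w_s\|$ and $\|z_{s+1}^*-z_s^*\|$ are at most $r_s$. Since $\mu_0\|x-z_0^*\|=\gamma_0$, Proposition 5.1 gives

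$$\beta_0\le\gamma_0/16+\vartheta\gamma_0,\qquad\beta_s\le\beta_{s-1}/8+\vartheta\gamma_s\quad(s\ge1). \tag{5.4}$$

Moreover,

$$\|\nabla\varphi_0(z_s^*)\|\le\sum_{i<s}\mu_i\|z_s^*-w_i\|\le\sum_{i<s}\mu_i\sum_{l=i}^{s-1}r_l\le2\sum_{l<s}\beta_l. \tag{5.5}$$

We claim that $\sum_{l\le s}\beta_l\le\gamma_0/10$ for all $s\le S$. If this holds for the indices below $s$, then (5.2) and (5.5) give $\gamma_l\le2\gamma_0$ for $l\le s$. Summing (5.4) yields

$$\tfrac78\sum_{l\le s}\beta_l\le\gamma_0/16+2\vartheta(S+1)\gamma_0\le\tfrac7{80}\gamma_0,$$

which proves the claim.

The gradient of $\varphi_0$ has Lipschitz constant $1+\mu_0\le2\mu_S$. Together with (5.5), this gives $\|\nabla\varphi_0(w_S)\|\le\gamma_0/5$. By (5.2), $\|f(w_S)\|\ge4\gamma_0/5$. Hence (5.1) holds.

For the cost, we show that Reduce uses at most $1200\max\{1,1/\mu\}^p$ evaluations. Summing over $s$ then gives the stated bound, because $1+\sum_{s\ge0}2^{-s/2}<5$.

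If $k_\mu\le K$, the cost is $2k_\mu$, which is within this bound. Otherwise $\mu<1$ and $\lambda>1/20$, so $\max\{1,\Lambda'\}\le20\lambda$. By induction, the cost is at most

$$6\cdot1200\,K(20\lambda)^p\le1200\,\mu^{-p}\cdot120\,C_0K^{1-2p}\le1200\,\mu^{-p},$$

since $K^{2p-1}=2^{21}>120\,C_0$. $\square$

*Proof of Theorem 1.2.* If $y$ is a $\Lambda$-predictor at $x$ and $x^*$ is a minimizer, then

$$\theta(y)-\theta^*\le\langle f(y),y-x^*\rangle\le-\tfrac34\Lambda\|f(y)\|^2+\|f(y)\|\,\|x-x^*\|\le\frac{\|x-x^*\|^2}{3\Lambda}. \tag{5.6}$$

Consider first Model E. For $N<6000$, return the origin, whose error is at most $R^2/2$. For $N\ge6000$, run Predict$(\Lambda,0)$ with $\Lambda=(N/6000)^{1/p}$. Then $S+1\le2\log_2N+2$ and $\vartheta\le400\nu$. For sufficiently small $c$, the assumption $\nu\ln N\le c$ implies both $K\ge2^{21}$ and the hypothesis of Proposition 5.2. Since $1/p\ge2-42/\log_2K$, part a) follows from (5.6).

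In Model P, apply this method to $\bar\theta$ with tolerance $2\nu$ and $N-1$ queries. Make the last query at its output and return the predictor. By Lemma 2.1, the simulated gradients are valid and the last step does not increase the error.

For part b), take $\Lambda=3\kappa$. Strong convexity and (5.6) give $\theta(y)-\theta^*\le\frac29(\theta(x)-\theta^*)$. $\square$

## 6. Conclusion

A constant tolerance in criterion (1.2) preserves the accelerated rate for convex programs when the residual is available to the correction. We have shown that when the residual is only bounded, every deterministic method loses a factor $N^{\Omega(1/\ln(1/\nu))}$ in high dimension. The same holds for gradients measured with relative error $\nu$. The dependence on $\nu$ is sharp, up to the constant in the exponent, for $N\le\exp(c/\nu)$.

We have not proved a matching upper bound beyond that range. The adversary also chooses the function after seeing the queries, so the lower bound does not cover randomized methods.

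## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems*, **31** (2018).

[2] M. Barré, A. Taylor and F. Bach, Principled analyses and design of first-order methods with inexact proximal operators, arXiv:2006.06041.

[3] O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Math. Programming*, **146** (2014), 37-75.

[4] O. Gannot, A frequency-domain analysis of inexact gradient methods, *Math. Programming*, **194** (2022), 975-1016.

[5] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1-14.

[6] B.S. He, L.-Z. Liao and M.J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, *J. Comput. Math.*, **24** (2006), 693-710.

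[7] N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky and A. Gasnikov, Intermediate gradient methods with relative inexactness, arXiv:2310.00506.

[8] G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[9] R.D.C. Monteiro and B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.*, **23** (2013), 1092-1125.

[10] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, **27** (1983), 372-376.

[12] B.T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[13] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.

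[14] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59-70.

[15] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov and A. Gasnikov, On solving minimization and min-max problems by first-order methods with relative error in gradients, arXiv:2503.06628.
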